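\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\e{\epsilon}
\def\xb{\mathbf{x}}
\def\ab{\boldsymbol{a}}
\def\mb{\boldsymbol{m}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bmu{\boldsymbol{\mu}}
\def\bxi{\boldsymbol{\xi}}
\def\Ab{\boldsymbol{A}}
\def\Fb{\boldsymbol{F}}
\def\Mb{\boldsymbol{M}}
\def\Proj{\mathrm{Proj}}

\begin{document}

\title{Learning Nash Equilibria in Monotone Games:\\
A Proof Without the Tikhonov Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tatarenko and Kamgarpour showed that players who observe only their own
realized costs can learn a Nash equilibrium of a merely monotone game. We give
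a short, self-contained proof of their theorem. Earlier proofs track the
solutions of a sequence of regularized variational inequalities. Ours uses no
regularized problem: a single Lyapunov estimate for the iterate and its running
average gives both boundedness and almost sure convergence of the iterate
itself. As a result, the hypothesis that the regularization parameter varies
slowly can be dropped.
\end{abstract}

\section{Introduction}

In payoff-based learning, a player sees the cost she incurs at each round and
nothing else. She can estimate her gradient by perturbing her action at random.
When the game mapping is only monotone, however, even exact gradient play can
fail to converge \cite{Gram}. Tatarenko and Kamgarpour \cite{TK} added a
vanishing regularization term to the update and proved almost sure convergence
to a Nash equilibrium, for action sets that may be unbounded. The question
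addressed here is how little is needed to prove their theorem.

The proof in \cite{TK} follows Koshal, Nedi\'c, and Shanbhag \cite{KNS}. It
compares the iterate with a moving target, the \emph{Tikhonov sequence}, whose
$t$th term solves the problem regularized with the current parameter. One must
show that this sequence exists, is bounded, and converges, estimate its
increments, and check that the iterate keeps up with it. The last step requires
a slow-variation condition on the parameter. Later analyses of related
algorithms also go through the regularized solutions \cite{IJT,TK20},
\cite[Sec.~4]{KY}. The shortest we know is that of Tatarenko and Hacker
\cite[Thm.~6]{TH}. It gives mean-square convergence with exact gradients on a
compact set, and it quotes the properties of the Tikhonov sequence from the
literature.

A second line of work, going back to ergodic theorems such as \cite{Bruck},
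tests the iteration against fixed points of the action set and draws
conclusions about \emph{averages} of the iterates. For regularized methods,
Kaushik and Yousefian \cite[Sec.~3]{KY} and Samadi and Yousefian \cite{SY}
bound the suboptimality and the dual gap of an average in this way, with
geometrically updated weights in \cite[Sec.~4]{SY}. These arguments are the
closest to ours, and the idea of pairing those two bounds is found there. In
continuous time, Cominetti, Peypouquet, and Sorin \cite{CPS} showed that slow
variation is unnecessary for the deterministic flow: it suffices that the
parameter vanish, have infinite integral, and be of bounded variation.

Our contribution is to show that averaging proves the last-iterate theorem of
\cite{TK} directly. We put the iterate $\bmu_t$ and a running average $\mb_t$
into one Lyapunov function and obtain
\[
\limsup_{t\to\infty}\big(\|\bmu_t-\ab^*\|^2+\|\mb_t\|^2\big)\le\|\ab^*\|^2,
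\]
where $\ab^*$ is an equilibrium of least norm. The same function shows that the
limit points of $\mb_t$ are equilibria. Their norm is therefore at least
$\|\ab^*\|$, which forces $\bmu_t\to\ab^*$. The average appears only in the
analysis, and the algorithm is unchanged. Beyond elementary facts, the only
result used without proof is that a nonnegative supermartingale converges
almost surely to a finite limit.

\textbf{Notations.} We write $[N]=\{1,\ldots,N\}$ and $\Z_+=\{0,1,\ldots\}$.
The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and
$\Proj_X$ is the projection onto a closed convex set $X$. A vector
$\ab\in\R^{Nd}$ has blocks $\ab^i\in\R^d$, and $\ab^{-i}$ collects all blocks
but the $i$th. Time is written as a subscript. The letter $C$ denotes a
deterministic constant that does not depend on $t$ and may change from line to
line.

\section{Problem Formulation}\label{sec:problem}

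In the game $\Gamma(N,\{A_i\},\{J_i\})$, player $i\in[N]$ has action set
$A_i\subseteq\R^d$ and cost $J_i:\R^{Nd}\to\R$. Let
$\Ab=A_1\times\cdots\times A_N$. Assumptions~\ref{as:convex}--\ref{as:growth}
are those of \cite{TK}.

\begin{assumption}\label{as:convex}
Each $A_i$ is closed and convex. Each $J_i$ is continuously differentiable, and
is convex in $\ab^i$ when $\ab^{-i}$ is fixed.
\end{assumption}

\begin{assumption}\label{as:mono}
The game mapping $\Mb(\ab)=(\nabla_{\ab^i}J_i(\ab))_{i=1}^N$ satisfies
$(\Mb(\by)-\Mb(\bz),\by-\bz)\ge0$ for all $\by,\bz\in\Ab$.
\end{assumption}

\begin{definition}
A joint action $\ab\in\Ab$ is a \emph{Nash equilibrium} if $\ab^i$ minimizes
$J_i(\cdot,\ab^{-i})$ over $A_i$ for every $i\in[N]$.
\end{definition}

By the first-order optimality condition for these $N$ convex problems, the Nash
equilibria are exactly the points of
\[
SOL(\Ab,\Mb)=\{\ab\in\Ab:(\Mb(\ab),\by-\ab)\ge0\ \ \forall\by\in\Ab\}.
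\]

\begin{assumption}\label{as:exist}
$SOL(\Ab,\Mb)\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as:lip}
$\Mb$ is $L$-Lipschitz on $\R^{Nd}$ for some $L$.
\end{assumption}

\begin{assumption}\label{as:growth}
There is a constant $K$ such that $|J_i(\ab)|\le K(1+\|\ab\|)$ for all
$\ab\in\R^{Nd}$ and $i\in[N]$.
\end{assumption}

The last two assumptions are written in the form in which they are used in
\cite[Eqs.~(20), (23)]{TK}. In particular, linear growth refers to $|J_i|$.

Since $\Mb$ is continuous, $SOL(\Ab,\Mb)$ is closed. We fix an element $\ab^*$
of this set with least norm.

\section{Payoff-Based Algorithm}

The algorithm of \cite{TK} starts from an arbitrary $\bmu_0\in\R^{Nd}$. It has
positive parameters $\gamma_t$, $\sigma_t$, $\e_t$ and step size
$\beta_t=\gamma_t\sigma_t^2$. Let $\bxi_0,\bxi_1,\ldots$ be independent
standard normal vectors in $\R^{Nd}$. At time $t$, player $i$ plays the state
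$\xb_t^i=\bmu_t^i+\sigma_t\bxi_t^i$, observes $J_i(\xb_t)$, and forms
\[
\Fb_t^i=J_i(\xb_t)\frac{\xb_t^i-\bmu_t^i}{\sigma_t^2}
=\frac{J_i(\xb_t)\,\bxi_t^i}{\sigma_t}.
\]
Each player then updates her own block of the mean vector by
\begin{equation}\label{eq:alg}
\bmu_{t+1}=\Proj_{\Ab}\big[\bmu_t-\beta_t(\Fb_t+\e_t\bmu_t)\big].
\end{equation}
By Assumption~\ref{as:growth} and induction, $\bmu_t$ and $\Fb_t$ have finite
moments of all orders. Let $\E_t$ denote expectation conditional on
$\bxi_0,\ldots,\bxi_{t-1}$, which determine $\bmu_0,\ldots,\bmu_t$. The first
lemma is the standard bias bound for Gaussian smoothing \cite{NS,TK}.

\begin{lem}\label{lem:bias}
Under Assumptions~\ref{as:convex}, \ref{as:lip}, and~\ref{as:growth},
\[
\|\E_t\Fb_t-\Mb(\bmu_t)\|\le C\sigma_t.
\]
\end{lem}

\begin{IEEEproof}
For a standard normal $\xi$, integration by parts gives
$\E[g(\xi)\xi]=\E g'(\xi)$ whenever $g\in C^1(\R)$ and $g,g'$ grow at most
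polynomially. Apply this to $J_i(\bmu_t+\sigma_t\bxi_t)$ as a function of one
coordinate of $\bxi_t^i$. Both this function and its derivative grow at most
linearly in $\bxi_t$. Integrating over the other coordinates gives
$\E_t\Fb_t=\E_t\Mb(\xb_t)$. Finally,
$\|\Mb(\xb_t)-\Mb(\bmu_t)\|\le L\sigma_t\|\bxi_t\|$.
\end{IEEEproof}

The effect of the regularization and the size of the errors in one step are
measured, respectively, by
\[
\alpha_t=\beta_t\e_t,\qquad h_t=\beta_t\sigma_t+\gamma_t^2\sigma_t^2.
\]

\begin{assumption}\label{as:param}
The sequence $\e_t$ is nonincreasing, $\e_t\to0$, $\sigma_t\to0$,
$\sum_t\alpha_t=\infty$, and $\sum_t h_t<\infty$.
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:convex}--\ref{as:param}, for every $\bmu_0$, the
means $\bmu_t$ generated by \eqref{eq:alg} converge almost surely to the Nash
equilibrium $\ab^*$, and the states $\xb_t$ converge to $\ab^*$ in probability.
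\end{theorem}

\begin{rem}
Theorem~\ref{th:main} contains \cite[Thm.~2]{TK}. There $\gamma_t=t^{-a}$,
$\sigma_t=t^{-b}$, $\e_t=t^{-c}$ for $t\ge1$, with $a,b,c>0$, and the
hypotheses include $\sum_t\beta_t\e_t=\infty$, $\sum_t\beta_t\sigma_t<\infty$,
and $\sum_t\gamma_t^2<\infty$. These imply Assumption~\ref{as:param}. The
further hypothesis of \cite{TK} that
\begin{equation}\label{eq:slow}
\sum_t\Big(1+\frac1{\beta_t\e_t}\Big)\frac{|\e_{t-1}-\e_t|^2}{\e_t^2}<\infty
\end{equation}
is not needed.
\end{rem}

\section{Analysis of the Algorithm}

We first estimate the distance from the iterate to a fixed point of $\Ab$. This
leads to an asymptotic bound on the iterate and its average, and the theorem
follows by evaluating that bound at a limit point.
Assumptions~\ref{as:convex}--\ref{as:param} are in force throughout. Fix
$t_0\ge1$ such that $\alpha_t,h_t,\sigma_t,\e_t\le1$ for all $t\ge t_0$. We
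consider only such $t$, so that in particular $\bmu_t\in\Ab$.

\subsection{Boundedness of the Iterates and Their Average}

\begin{lem}\label{lem:step}
Let $r_t=1+\|\bmu_t\|$. For every $\bz\in\Ab$,
\begin{align}\label{eq:step}
\|\bmu_{t+1}-\bz\|^2\le{}&(1-\alpha_t)\|\bmu_t-\bz\|^2
+\alpha_t(\|\bz\|^2-\|\bmu_t\|^2)\nonumber\\
&-2\beta_t(\Mb(\bz),\bmu_t-\bz)+e_t(\bz),
\end{align}
where the error $e_t(\bz)$ satisfies, with $C$ depending on $\bz$,
\begin{equation}\label{eq:err}
|\E_t e_t(\bz)|\le Ch_tr_t^2,\qquad \E_t[e_t(\bz)^2]\le Ch_tr_t^4.
\end{equation}
\end{lem}

\begin{IEEEproof}
Define
\[
e_t(\bz)=2\beta_t(\Mb(\bmu_t)-\Fb_t,\bmu_t-\bz)
+\beta_t^2\|\Fb_t+\e_t\bmu_t\|^2.
\]
The projection is nonexpansive and fixes $\bz$, so
\begin{align*}
\|\bmu_{t+1}-\bz\|^2\le{}&\|\bmu_t-\bz\|^2-2\alpha_t(\bmu_t,\bmu_t-\bz)\\
&-2\beta_t(\Mb(\bmu_t),\bmu_t-\bz)+e_t(\bz).
\end{align*}
By monotonicity, $(\Mb(\bmu_t),\bmu_t-\bz)\ge(\Mb(\bz),\bmu_t-\bz)$. Together
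with $2(\bmu_t,\bmu_t-\bz)=\|\bmu_t-\bz\|^2+\|\bmu_t\|^2-\|\bz\|^2$, this gives
\eqref{eq:step}.

Since $\beta_t\le\beta_t/\sigma_t\le\sqrt{h_t}$, the linear growth of $J_i$ and
$\Mb$ gives
\begin{equation}\label{eq:size}
\beta_t\big(\|\Fb_t\|+\|\Mb(\bmu_t)\|+\|\bmu_t\|\big)
\le C\sqrt{h_t}\,r_t(1+\|\bxi_t\|)^2.
\end{equation}
Hence $|e_t(\bz)|\le C\sqrt{h_t}\,r_t^2(1+\|\bxi_t\|)^4$, which yields the
second bound in \eqref{eq:err}. The conditional means of the two terms of
$e_t(\bz)$ are at most $C\beta_t\sigma_tr_t$ and $Ch_tr_t^2$ in absolute value,
by Lemma~\ref{lem:bias} and \eqref{eq:size} respectively. This yields the first
bound.
\end{IEEEproof}

The quantities $\|\bmu_t\|^2$ and $(\Mb(\bz),\bmu_t-\bz)$ subtracted in
\eqref{eq:step} are convex in $\bmu_t$, so they can be passed to an average.
Define
\[
\mb_{t_0}=\bmu_{t_0},\qquad \mb_{t+1}=(1-\alpha_t)\mb_t+\alpha_t\bmu_t.
\]
Since $\Ab$ is convex, $\mb_t\in\Ab$.

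\begin{lem}\label{lem:bound}
Fix $\bz\in\Ab$ and $\lambda\ge0$, and let
\[
f(\by)=\|\by\|^2+2\lambda(\Mb(\bz),\by-\bz).
\]
Then, almost surely,
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}\big(\|\bmu_t-\ab^*\|^2+f(\mb_t)\big)\le\|\ab^*\|^2.
\end{equation}
\end{lem}

\begin{IEEEproof}
Consider the Lyapunov function
\[
V_t=\|\bmu_t-\ab^*\|^2+\lambda\e_t\|\bmu_t-\bz\|^2+f(\mb_t).
\]
We bound the three terms of $V_{t+1}$ in turn. First, apply \eqref{eq:step} at
$\ab^*$, where $(\Mb(\ab^*),\bmu_t-\ab^*)\ge0$:
\begin{align*}
\|\bmu_{t+1}-\ab^*\|^2\le{}&(1-\alpha_t)\|\bmu_t-\ab^*\|^2
+\alpha_t\|\ab^*\|^2\\
&-\alpha_t\|\bmu_t\|^2+e_t(\ab^*).
\end{align*}
Second, multiply \eqref{eq:step} by $\lambda\e_t$, discard the term with
$-\|\bmu_t\|^2$, and use $\e_{t+1}\le\e_t$ and $\e_t\beta_t=\alpha_t$:
\begin{align*}
&\lambda\e_{t+1}\|\bmu_{t+1}-\bz\|^2\\
&\quad\le(1-\alpha_t)\lambda\e_t\|\bmu_t-\bz\|^2
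+\alpha_t\lambda\e_t\|\bz\|^2\\
&\qquad-2\alpha_t\lambda(\Mb(\bz),\bmu_t-\bz)+\lambda\e_te_t(\bz).
\end{align*}
Third, $f$ is convex, so
\[
f(\mb_{t+1})\le(1-\alpha_t)f(\mb_t)+\alpha_tf(\bmu_t).
\]
When the three inequalities are added, $\alpha_tf(\bmu_t)$ cancels:
\begin{equation}\label{eq:V}
V_{t+1}\le(1-\alpha_t)V_t
+\alpha_t\big(\|\ab^*\|^2+\lambda\e_t\|\bz\|^2\big)+w_t.
\end{equation}
Here $w_t=e_t(\ab^*)+\lambda\e_te_t(\bz)$ again satisfies the bounds
\eqref{eq:err}.

Fix a rational $\rho>\|\ab^*\|^2$ and put $Y_t=\max\{V_t-\rho,0\}$. Constants
may now depend on $\bz$, $\lambda$, and $\rho$. Since $f$ is bounded below,
$\|\bmu_t-\ab^*\|^2\le V_t+C$, and so $r_t^2\le C(1+Y_t)$. After some
deterministic time we have $\|\ab^*\|^2+\lambda\e_t\|\bz\|^2\le\rho$, and then
\eqref{eq:V} gives $Y_{t+1}\le|(1-\alpha_t)Y_t+w_t|$. Squaring and using
\eqref{eq:err},
\begin{align*}
\E_t[Y_{t+1}^2]&\le(1-\alpha_t)Y_t^2+2Y_t|\E_tw_t|+\E_t[w_t^2]\\
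&\le(1-\alpha_t)Y_t^2+Ch_t(1+Y_t^2).
\end{align*}
As $\sum_t\alpha_t=\infty$ and $\sum_th_t<\infty$, Theorem~\ref{th:RS} in the
appendix gives $Y_t\to0$ almost surely. This holds for every rational
$\rho>\|\ab^*\|^2$, so $\limsup_tV_t\le\|\ab^*\|^2$ almost surely. Dropping the
nonnegative middle term of $V_t$ gives \eqref{eq:bound}.
\end{IEEEproof}

\subsection{Convergence of the Algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $D$ be a countable dense subset of $\Ab$. With probability one,
\eqref{eq:bound} holds for all $\bz\in D$ and $\lambda\in\Z_+$ at once. Fix
such an outcome. The case $\lambda=0$ shows that $\bmu_t$ and $\mb_t$ are
bounded. Take any subsequence along which both converge, say to $\bar\bmu$ and
$\bar\mb\in\Ab$. For all $\bz\in D$ and $\lambda\in\Z_+$,
\begin{equation}\label{eq:limit}
\|\bar\bmu-\ab^*\|^2+\|\bar\mb\|^2+2\lambda(\Mb(\bz),\bar\mb-\bz)
\le\|\ab^*\|^2.
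\end{equation}

Letting $\lambda\to\infty$ gives $(\Mb(\bz),\bz-\bar\mb)\ge0$ for all
$\bz\in D$, and by continuity for all $\bz\in\Ab$. Following Minty
\cite{Minty}, take $\bz=\bar\mb+s(\by-\bar\mb)$ with $\by\in\Ab$ and
$0<s\le1$, divide by $s$, and let $s\to0$. We get
$(\Mb(\bar\mb),\by-\bar\mb)\ge0$. Thus $\bar\mb\in SOL(\Ab,\Mb)$, and so
$\|\bar\mb\|\ge\|\ab^*\|$.

Now \eqref{eq:limit} with $\lambda=0$ gives $\bar\bmu=\ab^*$. The sequences are
bounded and the convergent subsequence was arbitrary, so $\bmu_t\to\ab^*$.
Finally, $\xb_t-\bmu_t=\sigma_t\bxi_t\to0$ in probability, so $\xb_t\to\ab^*$
in probability.
\end{IEEEproof}

\section{Discussion}

The proof in \cite{TK} relies on the existence and convergence theorem for the
Tikhonov sequence \cite[Thm.~12.2.3]{FP}, a bound on its increments
\cite[Lemma~3]{KNS}, an inequality that moves the target at each step, and a
separate boundedness argument based on a stability theorem for Markov
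processes. None of these four steps occurs above. The first three are also
present in \cite{TH}. What we use in their place is the convexity of $f$ and
the squaring of $Y_t$. Minty's argument, which closes our proof, is the usual
way to identify a limit as a solution of a monotone problem.

The squaring uses a fourth moment of $\Fb_t$, which Gaussian sampling provides.
It is not a new device: see \cite{LXZ} for general results in which
square-summable increments give convergence of an almost supermartingale to a
bounded set.

For power-law parameters with $a,b,c>0$, Assumption~\ref{as:param} reads
\[
a+2b+c\le1,\qquad a+3b>1,\qquad a+b>\tfrac12.
\]
In \cite{TK} one needs $a>\frac12$, and \eqref{eq:slow} makes the first
inequality strict. For example, $(a,b,c)=(\frac59,\frac5{27},\frac2{27})$ is
covered here but not there.

Lastly, the game simulated in \cite{TK}, with $J_1=-J_2=a_1a_2$ on $[-1,1]^2$,
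does not satisfy Assumption~\ref{as:growth}. The proof above still applies to
it. If $\Ab$ is bounded and each $|J_i|$ grows at most polynomially, then
Lemma~\ref{lem:bias} holds by the same argument, and only the powers of
$1+\|\bxi_t\|$ in the proof of Lemma~\ref{lem:step} change.

\section{Conclusions}

The convergence theorem of Tatarenko and Kamgarpour follows from one Lyapunov
estimate with fixed comparison points. The regularized problems play no role in
it, and neither does the speed at which their solutions move. Like the original
argument, this one is asymptotic and gives no rate of convergence.

\begin{thebibliography}{99}

\bibitem{TK} T.~Tatarenko and M.~Kamgarpour, ``Learning Nash equilibria in
monotone games,'' arXiv:1904.01882, 2019.

\bibitem{Gram} S.~Grammatico, ``Comments on `Distributed robust adaptive
equilibrium computation for generalized convex games','' \emph{Automatica},
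vol.~97, 2018.

\bibitem{KNS} J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Single timescale
regularized stochastic approximation schemes for monotone Nash games under
uncertainty,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{IJT} A.~Iusem, A.~Jofr\'e, and P.~Thompson, ``Incremental constraint
projection methods for monotone stochastic variational inequalities,''
arXiv:1703.00272, 2017.

\bibitem{TK20} T.~Tatarenko and M.~Kamgarpour, ``Bandit learning in convex
non-strictly monotone games,'' arXiv:2009.04258, 2020.

\bibitem{KY} H.~D. Kaushik and F.~Yousefian, ``A method with convergence rates
for optimization problems with variational inequality constraints,''
arXiv:2007.15845, 2020.

\bibitem{TH} T.~Tatarenko and L.~W. Hacker, ``Tikhonov regularization for
monotone v-GNE problems with non-linear constraints,'' arXiv:2611.36188, 2026.

\bibitem{Bruck} R.~E. Bruck, ``On the weak convergence of an ergodic iteration
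for the solution of variational inequalities for monotone operators in Hilbert
space,'' \emph{J. Math. Anal. Appl.}, vol.~61, pp.~159--164, 1977.

\bibitem{SY} S.~Samadi and F.~Yousefian, ``Improved guarantees for optimal Nash
equilibrium seeking and bilevel variational inequalities,'' arXiv:2307.12511,
2023.

\bibitem{CPS} R.~Cominetti, J.~Peypouquet, and S.~Sorin, ``Strong asymptotic
convergence of evolution equations governed by maximal monotone operators with
Tikhonov regularization,'' \emph{J. Differential Equations}, vol.~245,
pp.~3753--3763, 2008.

\bibitem{NS} Yu.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization
of convex functions,'' \emph{Found. Comput. Math.}, vol.~17, pp.~527--566,
2017.

\bibitem{Minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert
space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational
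Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang, ``Extensions of Robbins-Siegmund
theorem with applications in reinforcement learning,'' arXiv:2509.26442, 2025.

\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non
negative almost supermartingales and some applications,'' in \emph{Optimizing
Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\end{thebibliography}

\appendix[Supporting Theorem]

The following special case of the Robbins--Siegmund theorem \cite{RS} was
applied with $v_t=Y_t^2$ and $\eta_t=Ch_t$. We include its standard proof.

\begin{theorem}\label{th:RS}
Let $v_t\ge0$, $t\ge t_1$, be integrable random variables adapted to a
filtration with conditional expectations $\E_t$. Suppose that
\[
\E_tv_{t+1}\le(1-\alpha_t)v_t+\eta_t(1+v_t),
\]
where $\alpha_t,\eta_t\ge0$ are deterministic, $\sum_t\alpha_t=\infty$, and
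$\sum_t\eta_t<\infty$. Then $v_t\to0$ almost surely.
\end{theorem}

\begin{IEEEproof}
The products $P_t=\prod_{s=t_1}^{t-1}(1+\eta_s)$ increase to a finite limit. By
hypothesis,
\[
\frac{1+v_t}{P_t}+\sum_{s=t_1}^{t-1}\frac{\alpha_sv_s}{P_{s+1}}
\]
is a nonnegative supermartingale, so it has a finite limit almost surely. The
sum is then nondecreasing and bounded. Hence $\sum_t\alpha_tv_t<\infty$ and
$v_t$ converges. Since $\sum_t\alpha_t=\infty$, the limit is $0$.
\end{IEEEproof}

\end{document}
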